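# The Limits of FedSLoP: A Second Local Step and Additional Clients Can Both Slow Random-Subspace Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSLoP runs $\tau$ local momentum steps on each of $N$ clients inside a random $r$-dimensional subspace of $\mathbb R^d$. We study how far its nonconvex guarantee can be improved under the original assumptions. For $N\le(d/r)^{1/8}$ we determine the worst-case rate up to absolute constants, for every horizon, momentum parameter and $\tau\ge2$. For arbitrary $N$ we do so at long horizons. The factor $d/r$ in the leading term cannot be reduced, and with two local steps the method already needs $d/r$ times as many rounds as its minibatch counterpart. The hard instance uses Nikodym sets, which let a memoryless oracle recover the local trajectory from the current iterate. We also show that the rate is not monotone in $N$. With few clients, a Dvoretzky-type argument removes the drift term caused by gradient noise. With many clients that term is unavoidable, and the optimally tuned error can be larger by a power of $d/r$.

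## 1 Introduction

Federated Averaging [1] saves communication by letting clients take several stochastic gradient steps between synchronizations. FedSLoP, proposed by He, Huang, Geng and Yuan [2], also saves memory: it confines all steps of a round to a shared random subspace. Let $\delta=r/d$. For smoothness $L$, initial gap $\Delta$, noise $\sigma_L$ and heterogeneity $\sigma_G$, their bound on the average squared gradient norm over $T$ rounds is of order
$$
\frac{L\Delta\sqrt\tau}{\delta T}+\frac{\sigma_L}{\delta}\sqrt{\frac{L\Delta}{NT}}+\frac{(L\Delta)^{2/3}\tau^{1/3}(\sigma_L^2+\sigma_G^2)^{1/3}}{\delta^{4/3}T^{2/3}} .
$$

Two expectations are natural. First, a random projection keeps only a $\delta$-fraction of the noise energy, which suggests replacing $\delta^{-1}$ by $\delta^{-1/2}$ in the middle term. To do worse, the oracle would have to find the subspace, although it sees only the current point. Second, clients average out noise, which suggests that adding clients never makes the worst case worse.

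Both expectations are false. For $\tau\ge2$ the relevant rates are
$$
\Psi=\frac{L\Delta}{\delta T}+\frac{\sigma_L}{\delta}\sqrt{\frac{L\Delta}{N\tau T}}+\Big(\frac{L\Delta\sigma_G}{\delta T}\Big)^{2/3},
\qquad
\Psi^+=\Psi+\frac1\delta\Big(\frac{L\Delta\sigma_L}{\sqrt\tau\,T}\Big)^{2/3}, \tag{1}
$$
each capped at $L\Delta$. We make three contributions.

- **A lower bound for every stepsize.** FedSLoP cannot beat $\Psi$. The main tool shows that fixed sample losses can imitate noise that depends on the whole local history, in every dimension $d\ge2$.
- **Matching upper bounds.** FedSLoP always attains $\Psi^+$, which improves every term of the bound in [2]. For $N\le\delta^{-1/8}$ it attains $\Psi$, so the usual noise-drift term of local SGD disappears.
- **Loss of the speedup.** For $\tau\ge3$ and many clients, the last term of $\Psi^+$ is necessary. Adding clients can increase the optimally tuned worst-case error by a factor of order $\delta^{-1/24}$, and the error at a fixed stepsize by a factor of order $\delta^{-1/8}$.

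## 2 Related Work

Random-subspace SGD with a fresh projector at every step is analyzed in [3, 4]. There the noise is independent of the projector. The GoLore analysis [5] points out that reusing a projector destroys the usual compression inequalities. FedSub [6] and SSF [7] give upper bounds for drift-corrected federated subspace methods. A rate of order $\sqrt{d/(rT)}$ is reported in [8] for a different algorithm under its own assumptions. We know of no earlier lower bound for FedSLoP.

In the full space, upper bounds of the shape $\Psi^+$ are standard [9], and our Lemma 1 follows that style of analysis. Quadratics with unequal curvatures are the classical example of heterogeneity drift [10]. Bias caused by centered noise underlies the lower bounds of [11, 12]. Recent sharp results for Local SGD and SCAFFOLD appear in [13, 14], and [14] uses fixed sample losses that inject noise at different local steps. We borrow both drift mechanisms. These works do not involve random projections.

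Storing information in an iterate is a known lower-bound device [15]. In our setting each attempt to write is distorted by an unknown projector. We overcome this with the Venetian-blind construction behind the theorems of Nikodym and Davies [16, 17]. Related sets for circles and spheres appear in [18, 19], and we prove the variant we need. Realizing the noise as a gradient follows the idea of Alberti's theorem [20]. Our Lemma 2 adapts Milman's proof of Dvoretzky's theorem [21].

## 3 Method

We minimize $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$. Throughout, $1\le r<d$, $N\ge2$, $\tau\ge2$ and $\mu\in[0,1)$. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants.

In round $t$, FedSLoP draws the orthogonal projector $\Pi_t$ onto a fresh Haar-distributed $r$-dimensional subspace $V_t$. Client $i$ starts from $\theta_{i,0}=\theta^t$ and $v_{i,0}=0$. With stochastic gradients $g_{i,s}$ taken at $\theta_{i,s}$, it computes
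$$
v_{i,s+1}=\mu v_{i,s}+\Pi_tg_{i,s},\qquad \theta_{i,s+1}=\theta_{i,s}-\eta v_{i,s+1}\qquad(0\le s<\tau).
$$
The server sets $\theta^{t+1}=\frac1N\sum_i\theta_{i,\tau}$.

Let $\omega_k=\eta(1-\mu^k)/(1-\mu)$ and $h=\sum_{k=1}^\tau\omega_k$. Thus $h$ is the quantity $\eta S_\tau$ of [2]. The sequence $\omega_k$ is nondecreasing and concave, with $\omega_0=0$. Hence
$$
u_{i,s}:=\theta_{i,s}-\theta^t=-\sum_{q<s}\omega_{s-q}\Pi_tg_{i,q},
\qquad \frac{kh}{\tau^2}\le\omega_k\le\frac{2h}\tau\quad(1\le k\le\tau). \tag{2}
$$
We abbreviate
$$
\bar h=\min\{hL,1\},\qquad \Lambda=\frac{L\Delta}{\delta T},\qquad \nu^2=\frac{\sigma_L^2}{\delta\tau},\qquad \rho^2=\frac{h^2\sigma_L^2}{\tau}=\delta h^2\nu^2 .
$$

## 4 Theory

After stating the assumptions, we prove the upper-bound lemmas and build the hard instances. The main theorem and the tuned rates follow.

### 4.1 Assumptions and Error Measure

**Assumption 1 (Smoothness and initial gap).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

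**Assumption 2 (Noise and heterogeneity).** We have $g_{i,s}=\nabla F_i(\theta_{i,s};\xi)$, with an independent sample $\xi$ from client $i$'s fixed distribution at each call. At every $\theta$ this gradient is unbiased with variance at most $\sigma_L^2$, and $|\nabla F_i(\theta)-\nabla f(\theta)|\le\sigma_G$.

These are the assumptions of [2]. Write $\mathsf A[X_t]=\frac1T\sum_{t<T}\mathbb EX_t$. Let $\mathcal E(\eta)$ be the supremum of $\mathsf A|\nabla f(\theta^t)|^2$ over all instances satisfying both assumptions. We repeatedly use $\mathbb E\Pi_t=\delta I$.

### 4.2 Drift and One-Round Descent

Let $\mathbb E'$ denote expectation given the past and $\Pi_t$. Put
$$
\bar u_{i,s}=\mathbb E'u_{i,s},\qquad \tilde u_{i,s}=u_{i,s}-\bar u_{i,s},\qquad w_t=\theta^{t+1}-\theta^t,\qquad \bar w_t=\mathbb E'w_t .
$$
The bias caused by centered noise is measured by
$$
\beta_{t,i}=\max_{s<\tau}\big|\Pi_t\,\mathbb E'[\nabla F_i(\theta^t+\tilde u_{i,s})-\nabla F_i(\theta^t)]\big|,\qquad \beta_t=\frac1N\sum_i\beta_{t,i}.
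$$

**Lemma 1 (Descent).** If $hL\le1/4$, then $\mathbb E'|\tilde u_{i,s}|^2\le16\rho^2$, $\beta_{t,i}\le4L\rho$, and
$$
\mathsf A|\nabla f(\theta^t)|^2+\frac{\mathsf A|\bar w_t|^2}{\delta h^2}\le\frac{4\Lambda}{\bar h}+\frac{32\bar h\nu^2}N+16\bar h^2\sigma_G^2+\frac{16}\delta\mathsf A\beta_t^2 . \tag{3}
$$

*Proof.* **Step 1: Fluctuations.** Let $m_{i,s}=-\sum_{q<s}\omega_{s-q}\Pi_t(g_{i,q}-\nabla F_i(\theta_{i,q}))$. Its summands are martingale differences, so $\mathbb E'|m_{i,s}|^2\le4\rho^2$. Also
$$
\tilde u_{i,s}=m_{i,s}-\sum_{q<s}\omega_{s-q}\Pi_t\big(\nabla F_i(\theta_{i,q})-\mathbb E'\nabla F_i(\theta_{i,q})\big). \tag{4}
$$
In the conditional $L^2$ norm, $\max_s\|\tilde u_{i,s}\|_2\le2\rho+hL\max_s\|\tilde u_{i,s}\|_2$. The first two claims follow. The clients are conditionally independent, so $\mathbb E'|w_t-\bar w_t|^2\le16\rho^2/N$.

**Step 2: Means.** We have $|\Pi_t(\mathbb E'\nabla F_i(\theta_{i,q})-\nabla F_i(\theta^t))|\le\beta_{t,i}+L|\bar u_{i,q}|$. By (2), $\max_s|\bar u_{i,s}|\le2h(|\Pi_t\nabla F_i(\theta^t)|+\beta_{t,i})$. Therefore
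$$
|\bar w_t+h\Pi_t\nabla f(\theta^t)|\le2h\beta_t+\frac{2h^2L}N\sum_i|\Pi_t\nabla F_i(\theta^t)| .
$$

**Step 3: Descent.** Since $\bar w_t\in V_t$,
$$
2h\langle\nabla f,\bar w_t\rangle=|\bar w_t+h\Pi_t\nabla f|^2-h^2|\Pi_t\nabla f|^2-|\bar w_t|^2 .
$$
Combine this with smoothness, $hL\le1/4$ and $\frac1N\sum_i|\nabla F_i|^2\le|\nabla f|^2+\sigma_G^2$:
$$
\mathbb E[f(\theta^{t+1})-f(\theta^t)]\le-\frac{h\delta}4\mathbb E|\nabla f(\theta^t)|^2-\frac{\mathbb E|\bar w_t|^2}{4h}+4h\mathbb E\beta_t^2+4h^3L^2\delta\sigma_G^2+\frac{8L\rho^2}N . \tag{5}
$$
Telescoping gives (3). ∎

### 4.3 Suppression of the Bias with Few Clients

On a small random subspace, every smooth function is nearly linear plus radial. A radial function biases centered noise only near its center. With few clients, the noise that survives averaging carries the server away from that center.

**Lemma 2 (Radial approximation).** Fix an $L$-smooth $F$, a point $\theta^\circ$, $D>0$ and $\varepsilon\in(0,1/2]$. Let $W$ be a Haar subspace of dimension $k\ge1$, where $\varepsilon^2d\ge Ck\log(1/\varepsilon)$. There is a deterministic $L$-Lipschitz map $K(y)=\kappa(|y|)y$, with $|\kappa|\le L$, such that with probability at least $1-\varepsilon$,
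$$
\big|\Pi_W\big(\nabla F(\theta^\circ+y)-\nabla F(\theta^\circ)-K(y)\big)\big|\le C\varepsilon L\,(D+|y|^2/D)\quad\text{for all }y\in W .
$$

*Proof.* Let $G(y)=\nabla F(\theta^\circ+y)-\nabla F(\theta^\circ)$ and $K(y)=\mathbb E\,Q^\top G(Qy)$, with $Q$ Haar in $SO(d)$. The map $K$ is $L$-Lipschitz and commutes with rotations. It therefore has the stated form, since the hypothesis forces $d\ge3$.

We use concentration on $SO(d)$ [22, Theorem 5.17]: a function that is $A$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/A^2}$.

Write $W=Q\mathbb R^k$. For $y,v\in\mathbb R^k$ with $|v|=1$, the function $Q\mapsto\langle G(Qy),Qv\rangle$ is $2L|y|$-Lipschitz. Its mean is $\langle K(y),v\rangle=\langle K(Qy),Qv\rangle$. Take $t=\varepsilon L|y|$. Let $y$ range over an $\varepsilon D$-net of the ball of radius $D/\varepsilon$, and $v$ over a $\frac12$-net of the unit sphere. There are at most $(15/\varepsilon^2)^k$ pairs, so the total failure probability is at most $\varepsilon$.

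Since $G-K$ is $2L$-Lipschitz, the bound extends to the whole ball. Outside the ball, the error is at most $2L|y|\le2\varepsilon L|y|^2/D$. ∎

**Lemma 3 (Average bias).** If $N\le\delta^{-1/8}$, $T\ge1/\delta$ and $hL\le1/24$, then
$$
\mathsf A\beta_t^2\le CL^2\big(\rho^2/N+\mathsf A|\bar w_t|^2\big).
$$

*Proof.* Since $\beta_t\le4L\rho$, we may assume that $\rho>0$ and that $N$ exceeds any given absolute constant. Put $M=N^3$ and $\varepsilon=N^{-2}$. Split the rounds into at most $2T/M$ consecutive blocks of length at most $M$.

Fix a block with starting point $\theta^\circ$, and let $x_t=\theta^t-\theta^\circ$. Let $D^2=\rho^2+\max_t\mathbb E|x_t|^2$, where the maximum includes the end of the block. From $\mathbb E|x_{t+1}|^2\le(1+\delta)\mathbb E|x_t|^2+2\mathbb E|w_t|^2$ and $M\delta\le1$ we get
$$
D^2\le\rho^2+6\sum_{t\in\text{block}}\mathbb E|w_t|^2 . \tag{6}
$$

In round $t$ put $X=|(I-\Pi_t)x_t|$ and $H(u)=\sqrt{X^2+|u|^2}-X$. The function $H$ is convex in $u$, concave in $|u|^2$, and zero at $0$. Hence $H(au)\le a^2H(u)$ for $a\ge1$, and $H(u+u')\le2H(u)+2H(u')$. Since $w_t\in V_t$,
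$$
H(w_t)\le|x_{t+1}|-|x_t|+2|\Pi_tx_t| . \tag{7}
$$

**Step 1: Bounding the bias by $H$.** The sum $W$ of the block's subspaces is Haar, independent of $\theta^\circ$, and of dimension at most $Mr$. It contains every $x_t$ and $\tilde u_{i,s}$ of the block. Lemma 2 applies to each $F_i$, because $d/r\ge N^8\ge CN^7\log N$.

For $X'\ge X$, the Lipschitz property of $K$ gives $|\kappa(X')-\kappa(X)|X'\le2L(X'-X)$. Let $x^\perp=(I-\Pi_t)x_t$. Then $\Pi_tK(x^\perp)=0$, and for $u\in V_t$,
$$
|\Pi_tK(x^\perp+u)-\kappa(X)u|\le2LH(u).
$$
As $\mathbb E'\tilde u_{i,s}=0$, on the event of Lemma 2 we obtain
$$
\beta_{t,i}\le2L|\Pi_tx_t|+2L\max_s\mathbb E'H(\tilde u_{i,s})+C\varepsilon L\Big(D+\frac{|x_t|^2+\rho^2}D\Big). \tag{8}
$$
Here we integrate an inequality valid for all $u\in V_t$ against the conditional law of $\tilde u_{i,s}$, so we never condition on that event. Off the event we use $\beta_{t,i}\le4L\rho$.

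**Step 2: Passing to the last local step.** Drop the index $i$ and let $H_*=\max_{s\le\tau}\mathbb E'H(\tilde u_s)$. By log-concavity, the ratios $\omega_{s-q}/\omega_{\tau-q}\in[0,1]$ are nonincreasing in $q$. Summation by parts then expresses $m_s$ as a convex combination of zero and the partial sums of the martingale that ends at $m_\tau$. Thus $\mathbb E'H(m_s)\le\mathbb E'H(m_\tau)$.

Apply Jensen's inequality to (4), using a conditionally independent copy $\tilde u_q'$:
$$
\mathbb E'H(\tilde u_s-m_s)\le\max_q\mathbb E'H\big(hL(\tilde u_q-\tilde u'_q)\big)\le2hLH_* .
$$
It follows that $H_*\le4\mathbb E'H(\tilde u_\tau)+12hLH_*$, so $H_*\le8\mathbb E'H(\tilde u_\tau)$.

**Step 3: Passing to the server.** Let $Y_i=\tilde u_{i,\tau}/N$ and $Z^2=\sum_i|Y_i|^2$. With independent random signs, $|\sum_i\pm Y_i|^2$ has mean $Z^2$ and second moment at most $3Z^4$. By the Paley–Zygmund inequality, it is at least $Z^2/2$ with probability at least $1/12$. Therefore
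$$
\frac1N\sum_iH(\tilde u_{i,\tau})\le H(\sqrt NZ)\le2NH(Z/\sqrt2)\le24N\,\mathbb E_\pm H\Big(\sum_i\pm Y_i\Big).
$$
The $Y_i$ are conditionally independent and centered. Symmetrization and Jensen's inequality give
$$
\mathbb E'\mathbb E_\pm H\Big(\sum_i\pm Y_i\Big)\le\mathbb E'H\big(2(w_t-\bar w_t)\big)\le16\,\mathbb E'H(w_t).
$$

**Step 4: Telescoping.** Average (8) over the clients and insert Steps 2 and 3. Then use (7) and $\mathbb E|\Pi_tx_t|\le\sqrt\delta D$:
$$
\sum_{t\in\text{block}}\mathbb E\beta_t\le CLD\,(N+NM\sqrt\delta+\varepsilon M)\le CLND .
$$
Sum over the blocks, using (6) and Cauchy–Schwarz, to get
$$
\mathsf A\beta_t\le CL\Big(\rho/N+\sqrt{\mathsf A|w_t|^2/N}\Big).
$$
The lemma follows from $\beta_t^2\le4L\rho\beta_t$ and $\mathsf A|w_t|^2\le\mathsf A|\bar w_t|^2+16\rho^2/N$. ∎

### 4.4 Giving a Memoryless Oracle a Memory

Whatever the orthogonal projector $\Pi$, the point $x+\Pi b$ lies on the sphere with diameter $[x,x+b]$. We can fit almost all of such a sphere, for every $x$, inside a set of tiny volume. For $a>0$ let
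$$
\Sigma(x,b)=\{y:\ \langle y-x,\,y-x-b\rangle=0,\ |y_1-x_1|\ge a\}.
$$

**Lemma 4 (Nikodym sets for these spheres).** Let $d\ge2$ and $a>0$. There are open sets $E\subset\mathbb R^d$ of arbitrarily small volume such that $O=\{(x,b):\Sigma(x,b)\subset E\}$ is open and, for every $x$, the section $\{b:(x,b)\in O\}$ is dense.

*Proof.* **Step 1: Lines in the plane.** Given $R$, we construct a compact family of lines with arbitrarily small slopes. The lines cover $[-1,1]\times[0,1]$ and occupy arbitrarily small area over $2\le|u|\le R$.

Interpolate linearly from the affine function $1$ to $2+u$, and then to $6-3u$. Along this path, the value at each $u\in[-1,1]$ is nondecreasing, while the value at each $|u|\ge2$ vanishes somewhere. Given $\varepsilon>0$, sample the path at $\varphi_0=1,\varphi_1,\dots,\varphi_n$ so finely that $\min_k|\varphi_k(u)|\le\varepsilon$ for $2\le|u|\le R$. Let $B$ bound all $|\varphi_k|$ on $[-R,R]$. For a large integer $K$, take the graphs of
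$$
\sum_{k=0}^nt_kK^{-k}\varphi_k,\qquad t_0,\dots,t_{n-1}\in\Big\{0,\frac1K,\dots,\frac{K-1}K\Big\},\quad t_n\in[0,1].
$$
Their slopes are at most $6/K$ in absolute value.

For $|u|\le1$, a greedy expansion reaches every value in $[0,1]$, because $0<\varphi_k(u)\le\varphi_{k+1}(u)$. If instead $|\varphi_k(u)|\le\varepsilon$, all values at $u$ lie within $K^{-k}(\varepsilon+2B/K)$ of one of $K^k$ points. That vertical slice has length at most $2\varepsilon+4B/K$, as required.

**Step 2: Lifting to spheres.** Fix $z\in\mathbb Q^d$, $u_0\in\mathbb Q$, $w_0\in\mathbb Z$ and $n\in\mathbb N$. After scaling and translation, Step 1 gives lines of slope at most $1/n$ in absolute value that cover $[u_0-a/3,u_0+a/3]\times[w_0,w_0+1]$.

Take their union over $2a/3\le|u-u_0|\le n$, pull it back by $P_z(y)=(y_1,|y-z|^2)$, and intersect with $\{|y|\le n\}$. By Fubini's theorem, $P_z$ pulls null sets back to null sets. Absolute continuity therefore lets us make the resulting volume as small as we wish. Choose these countably many volumes to have a small sum, and let $E$ be an open set of small volume containing all the sets.

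Given $x$ and $z$, choose $u_0,w_0$ so that the rectangle contains $P_z(x)$. Take a line of the family through $P_z(x)$, with slope $m$. Its preimage is the sphere through $x$ centered at $z+\frac m2e_1$. For large $n$ this gives $\Sigma(x,\,2(z-x)+me_1)\subset E$. Since $z$ is an arbitrary rational point and $|m|\le1/n$, the sections are dense.

Finally, $\Sigma$ is locally bounded with closed graph and $E$ is open, so $O$ is open. ∎

A *noise rule* consists of a two-valued random variable $\zeta$, with mean $0$ and variance $1$, and Borel maps $n_{i,s}$ with $|n_{i,s}|\le\sigma_L/2$. Its *ideal run* is FedSLoP with
$$
g_{i,s}=\nabla F_i(\theta_{i,s})+\zeta\,n_{i,s}(\theta_{i,0},\dots,\theta_{i,s}),
$$
using a fresh copy of $\zeta$ at each call. Assumption 2 forbids this dependence on the history. Let $\mathcal C$ be the event that each $n_{i,s}$ is continuous at every history where the ideal run evaluates it.

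**Lemma 5 (Simulation).** Let $F_i$ and $\theta^0$ satisfy Assumption 1 and the heterogeneity bound. For every noise rule, the ideal run satisfies
$$
\mathsf A\big[|\nabla f(\theta^t)|^2\,\mathbf 1_{\mathcal C}\big]\le\mathcal E(\eta).
$$

*Proof.* Assume $\sigma_L>0$ and fix a small $\varepsilon<\sigma_L/20$. We construct an admissible oracle with the following property, which may fail with probability at most $CN\tau T\varepsilon$.

> $(\ast)$ At every call the noise is $\zeta v$, where $|v-n_{i,s}(\hat\theta_0,\dots,\hat\theta_s)|\le3\varepsilon$ for some points with $|\hat\theta_q-\theta_{i,q}|\le\varepsilon$.

This suffices. Couple all runs through the same projectors and copies of $\zeta$, and let $\varepsilon$ run through a summable sequence. By Borel–Cantelli and induction over the calls, the iterates converge almost surely on $\mathcal C$ to the ideal ones. Fatou's lemma gives the claim.

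All noise below is uniformly bounded, so the iterates stay in a fixed ball $B$.

**Step 1: Small sets are rarely hit by accident.** Let $Y=Y_0+\varrho\,\Pi_tU$, where $Y_0\in\theta^t+V_t$ and $U$ is uniform in the unit ball, independent of $(\theta^t,\Pi_t,Y_0,\varrho)$. The vector $\Pi_tU$ has bounded density on $V_t$. For a Borel set $A$, polar coordinates show that the mean $r$-dimensional volume of $(A-\theta^t)\cap V_t$, given $\theta^t$, is proportional to $\int_A|y-\theta^t|^{r-d}dy$. Among sets of equal volume, this integral is largest for a ball centered at $\theta^t$. Hence
$$
\mathbb P(Y\in A,\ |\varrho|\ge\varrho_*)\le C_d\,\varrho_*^{-r}\operatorname{vol}(A)^{r/d}. \tag{9}
$$

**Step 2: The oracle.** We will choose mesh sizes $\varepsilon_0\le\dots\le\varepsilon_{\tau-1}\le\varepsilon$. A *label of level $s$* is a list of $s$ dyadic cubes of diameter $\varepsilon_s$ that meet $B$. It is *correct* at local step $s$ if its cubes contain $\theta_{i,0},\dots,\theta_{i,s-1}$, in order. Level $0$ has only the empty label.

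Number the nonempty labels $1,\dots,J$, beginning with level $\tau-1$ and ending with level $1$. Label $j$ will have an open set $E_j$ and a radius $\varrho_j$. At a point $\theta\in B$, the oracle acts as follows.

1. It reads the label of largest index whose set contains $\theta$. If there is none, or if $\theta=\theta^0$, it reads the empty label. Let $s$ be the level read.
2. It appends the $\varepsilon_s$-cube containing $\theta$, and calls the centers of the cubes $\hat\theta_0,\dots,\hat\theta_s$.
3. If $s<\tau-1$, the $\varepsilon_{s+1}$-cubes containing these cubes form a label $j$, the *target*. If $s=\tau-1$, it sets $j=0$.
4. It returns $\nabla F_i(\theta)+\zeta v$, where
$$
v=n_{i,s}(\hat\theta_0,\dots,\hat\theta_s)+\frac{k\varepsilon}Ke_1+z+\varrho_jU .
$$

Here $K=\lceil1/\varepsilon\rceil$, $k$ is uniform on $\{1,\dots,K\}$, and $U$ is uniform in the unit ball. The correction $z$ is a function of $i$, $k$ and the $\hat\theta_q$.

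Choose $p_0>0$ with $\mathbb P(|\Pi_te_1|^2<p_0)\le\varepsilon$. Put $a=\eta\varepsilon p_0\min|\zeta|/(5K)$, and choose $0<\gamma\le\varepsilon$ with $2\eta\gamma\max|\zeta|\le a$. We will keep $|z|,\varrho_j\le\gamma$. Thus $(\ast)$ holds if all labels read are correct.

With the convention $\theta_{i,-1}=\theta_{i,0}$, the next iterate is
$$
\theta_{i,s+1}=\theta_{i,s}+\Pi_tb,\qquad b=\mu(\theta_{i,s}-\theta_{i,s-1})-\eta\big(\nabla F_i(\theta_{i,s})+\zeta v\big). \tag{10}
$$
Suppose $|\Pi_te_1|^2\ge p_0$. Ignoring $z+\varrho_jU$, the values of $\langle e_1,\Pi_tb\rangle$ for different $k$ are at least $5a$ apart. The ignored terms change them by at most $a$. So at most one $k$ gives $|\langle e_1,\Pi_tb\rangle|<a$. Consequently $\theta_{i,s+1}\in\Sigma(\theta_{i,s},b)$, except with probability $2\varepsilon$.

**Step 3: Choosing the sets and scales.** Fix a dyadic mesh $\varepsilon_{\tau-1}\le\varepsilon$. Set $\varrho_0=\gamma$, and set $z=0$ when $j=0$. Now treat $j=1,2,\dots$ in order.

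Take $E_j$ and $O_j$ from Lemma 4. Make $\operatorname{vol}(E_j)$ so small that the bound (9) is at most $\varepsilon2^{-j}$ for $\varrho_*=\eta\min|\zeta|\min_{j'<j}\varrho_{j'}/N$.

Let $\zeta_\pm$ be the two values of $\zeta$. The intersection of two dense open sets is dense. So for any $(x,b_+,b_-)$ there is $|z|\le\gamma$ such that both pairs $(x,b_\pm-\eta\zeta_\pm z)$ lie in $O_j$. The triples we need lie in a fixed compact set. By compactness, $z$ can be chosen so that both pairs are at distance more than some fixed $\chi_j>0$ from the complement of $O_j$. Choose $0<\varrho_j\le\gamma$ with $\eta\varrho_j\max|\zeta|\le\chi_j/2$.

When all labels of level $s+1$ have been treated, choose $\varepsilon_s\le\varepsilon_{s+1}$ with $(3+\eta L)\varepsilon_s\le\chi_j/2$ for each of them. This defines the finitely many labels of level $s$, so the order of choices is not circular.

For target $j\ge1$, the oracle uses the correction $z$ associated with $x=\hat\theta_s$ and the two values $b_\pm$ of (10), computed from the $\hat\theta_q$ with $z=U=0$. If the label read is correct, the true pair $(\theta_{i,s},b)$ then lies in $O_j$.

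By Step 2, the next iterate lies in $E_j$ except with probability $2\varepsilon$. By (9), it avoids $\theta^0$ and all sets of larger index except with probability $\varepsilon$. The next label read is then correct.

The server average contains the term $-\eta\zeta\varrho_0\Pi_tU/N$ from the last step of client $1$. By (9), it avoids all the $E_j$ except with probability $\varepsilon$. The next round therefore starts with the empty label. A union bound over the first failure proves $(\ast)$.

**Step 4: Realization by sample losses.** For each client, $v$ depends on $\theta$ only through a finite Borel partition of $B$. Write $v_l=v_l(k,U)$ for its value on piece $l$.

Choose compact subsets of the pieces, one of them containing $\theta^0$. Make the uncovered volume so small that, by (9), it is hit with probability at most $\varepsilon$ per call. Choose smooth cutoffs $0\le c_l\le1$ with disjoint compact supports, equal to $1$ near these subsets.

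Let $\phi$ be uniform on $[0,1]$. Mollifying a sawtooth with slopes $\zeta_\pm$ gives a smooth $1$-periodic function $\psi$ of mean zero such that $|\psi'|\le\max|\zeta|$, $\mathbb E\psi'(\phi)^2\le1$, and $\psi'(\phi)$ is within $\varepsilon$ of $\zeta$ in total variation. For $\xi=(k,U,\phi)$, define
$$
F_i(\theta;\xi)=F_i(\theta)+\frac1M\sum_lc_l(\theta)\,\psi\big(M\langle v_l,\theta\rangle+\phi\big).
$$
Both the loss and its gradient are unbiased. The gradient noise is $\sum_lc_l\psi'v_l+O(1/M)$, so its variance is at most $\sigma_L^2$ everywhere once $M$ is large.

On the compact subsets the noise equals $\psi'v_l$. The argument of $\psi'$ is uniform modulo $1$ and independent of $(k,U)$ and the past. This oracle can thus be coupled with that of Step 2, at an additional failure probability of $2\varepsilon$ per call. ∎

### 4.5 Hard Instances

Define
$$
\Phi(\eta)=\frac\Lambda{\bar h}+\frac{\bar h\nu^2}N+\bar h^2\sigma_G^2 .
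$$

**Lemma 6 (Three unavoidable terms).** For every $\eta>0$, $\mathcal E(\eta)\ge c\min\{L\Delta,\Phi(\eta)\}$.

*Proof.* On $\lambda|x|^2/2$ with exact gradients, the local iterates started at $x$ are $x-(1-p_s)\Pi_tx$, where $p_s=1-\lambda\sum_{q<s}\omega_{s-q}p_q$. Put $\gamma=1-p_\tau$. If $h\lambda\le1$, then $1-h\lambda\le p_s\le1$.

**Step 1: The optimization term.** Take $\lambda=L$ and $|\theta^0|^2=2\Delta/L$. Each round multiplies $\mathbb E|\theta^t|^2$ by
$$
1-\delta\gamma(2-\gamma)\ge1-\delta\min\{1,2hL\}.
$$
Summing the geometric series gives $\mathcal E(\eta)\ge\frac12\min\{L\Delta,\Lambda/\bar h\}$.

We may now assume $\delta\bar hT\ge4$, so at least half of the rounds satisfy $t\ge1/(\delta\bar h)$. For the remaining steps let $\lambda=\bar h/(2h)$. Then $h\lambda/2\le\gamma\le h\lambda$.

**Step 2: The stochastic term.** Take $F_i=\lambda|x|^2/2$ and a small $\theta^0\ne0$. Use the rule with $\zeta=\pm1$, $n_{i,0}=0$, and
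$$
n_{i,s}=\frac{\sigma_L}2\,\frac{\theta_{i,1}-\theta_{i,0}}{|\theta_{i,1}-\theta_{i,0}|}\qquad(s\ge1),
$$
interpreted as $0$ if the denominator vanishes. Since $r<d$, almost surely $\theta^t\ne0$ and $\Pi_t\theta^t\ne0$ in every round. Hence $\mathbb P(\mathcal C)=1$. The noise lies in $V_t$, so projection does not shrink it.

A unit of noise injected $k$ steps before the end of a round moves the endpoint by $R_k$, where $R_k=\omega_k-\lambda\sum_{1\le j<k}\omega_{k-j}R_j$. Induction gives $\omega_k/2\le R_k\le\omega_k$. By (2) and $\sum_{k<\tau}k^2\ge\tau^3/8$,
$$
\mathbb E|\theta^{t+1}|^2\ge(1-\delta\bar h)\,\mathbb E|\theta^t|^2+\frac{\rho^2}{128N}.
$$
For $t\ge1/(\delta\bar h)$ we obtain $\mathbb E|\nabla f(\theta^t)|^2\ge c\lambda^2\rho^2/(N\delta\bar h)\ge c\bar h\nu^2/N$. Now apply Lemma 5.

**Step 3: The heterogeneity term.** Let $\pi=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$ and $z=\sigma_G/6$. Give $\pi N$ clients the Huber function with gradient $\lambda x\min\{1,3z/(\lambda|x|)\}$. Give the others the linear function $-\pi zx_1/(1-\pi)$. Use exact gradients, and start at the minimizer $\theta^0=(z/\lambda)e_1$ of $f$. Both assumptions hold.

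While $|x|\le3z/\lambda$, a round maps $x$ to $x-\pi\gamma\Pi_t(x-x^*)$, where $x^*=(hz/\gamma)e_1$. The distance to $x^*$ never increases. Since $|x^*|\le2z/\lambda$ and $|\theta^0-x^*|\le z/\lambda$, the iterates stay in this region. By (2),
$$
h-\frac\gamma\lambda=\sum_{q<\tau}\omega_{\tau-q}(1-p_q)\ge\frac{\lambda h^2}{4\tau^4}\sum_{q<\tau}(\tau-q)q^2\ge\frac{\lambda h^2}{64}.
$$
Thus $|x^*-\theta^0|\ge zh/64$. The vector
$$
\mathbb E\nabla f(\theta^t)=\pi\lambda\big(1-(1-\delta\pi\gamma)^t\big)(x^*-\theta^0)
$$
therefore has norm at least $c\bar h\sigma_G$ for $t\ge1/(\delta\bar h)$. Taking the worst of the three instances completes the proof. ∎

With many clients, the server no longer diffuses away from the center of a radial function. The bias can then cancel the gradient throughout the run.

**Lemma 7 (A trap for many clients).** There is an absolute constant $C_0$ with the following property. If $\tau\ge3$, $r\ge\log(2T)$ and $N\ge C_0T$, then for every $\eta>0$,
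$$
\mathcal E(\eta)\ge c\min\{L\Delta/\tau^2,\ \bar h^2\nu^2\}.
$$

*Proof.* Suppose first that $\eta L>4$. The quadratic in Step 1 of Lemma 6 obeys $p_{s+1}=(1+\mu-\eta L)p_s-\mu p_{s-1}$, with $p_{-1}=p_0=1$. Hence $|p_s|$ is nondecreasing, and $\mathcal E(\eta)\ge2L\Delta$. We may therefore assume $hL\le4\tau^2$, and also $\sigma_L>0$.

**Step 1: The objective.** Put
$$
c_1=10^{-6},\qquad \lambda=\frac{c_1\bar h}h,\qquad R=\min\Big\{\frac\rho4,\sqrt{\frac{\delta\Delta}\lambda}\Big\},\qquad G=\frac{c_1\lambda R}{\sqrt\delta}.
$$
Take $\theta^0=0$ and $F_i(y)=Gy_1+\frac\lambda2(|y|-R)_+^2$ for all $i$. The initial gap is $GR+G^2/(2\lambda)\le\Delta$. The gradient is $Ge_1+\kappa(|y|)y$, where $\kappa(t)=\lambda(1-R/t)_+$. Since $G^2\ge c\min\{L\Delta/\tau^2,\bar h^2\nu^2\}$, it suffices to keep the server in the ball of radius $R$.

Call a round *good* if $x=\theta^t$ satisfies $|x|<R/2$ and $0<|\Pi_te_1|^2<8\delta$. The rule adds no noise at step $0$. In a good round, $\theta_{i,1}-\theta_{i,0}=-\eta G\Pi_te_1$ then reveals
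$$
e=\Pi_te_1/|\Pi_te_1|,\qquad g=G|\Pi_te_1|\le3c_1\lambda R .
$$
At each step $q\ge1$, client $i$ receives the noise $\vartheta_iA(B_q-p)e$. Here $B_q$ is Bernoulli with mean $p=1/(100\tau)$, $A=20\tau R/h$, and the intensity $\vartheta_i\in[0,1]$ is chosen below. This is permitted because $A\sqrt p\le\sigma_L/2$. The rule is zero outside the open set $\{|\theta_{i,0}|<R/2,\ 0<|\theta_{i,1}-\theta_{i,0}|<\eta G\sqrt{8\delta}\}$.

**Step 2: Reduction to one dimension.** Let $z=\Pi_tx-\langle x,e\rangle e$, and define
$$
\Gamma(a,k)=\kappa(|x+ae-kz|)\,(\langle x,e\rangle+a),\qquad m_s=-\vartheta_iA\sum_{1\le q<s}\omega_{s-q}(B_q-p).
$$
By (2), the local iterates are $x+a_se-k_sz$, where
$$
a_s=m_s-\sum_{q<s}\omega_{s-q}\big(g+\Gamma(a_q,k_q)\big),\qquad k_s=\sum_{q<s}\omega_{s-q}\,\kappa(|\theta_{i,q}|)(1-k_q).
$$
In particular, $0=k_0\le\dots\le k_\tau\le h\lambda\le c_1$.

Let $a_s^\circ$ solve the first recursion with every $k_q$ replaced by $0$. Its law depends only on $x,e,g$ and $\vartheta_i$.

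Replacing $k\in[0,1]$ by $0$ changes $|x+ae-kz|^2$ by at most $2k|z|^2$. Throughout this change, the squared norm $t$ is at least $(\langle x,e\rangle+a)^2$, and $\sqrt t\,\frac{d}{dt}\kappa(\sqrt t)\le\lambda/(2R)$. So $|\Gamma(a,k)-\Gamma(a,0)|\le\lambda k|z|^2/R$. Since $\Gamma$ is $\lambda$-Lipschitz in $a$,
$$
|a_\tau-a^\circ_\tau|\le k_\tau|z|^2/(2R). \tag{11}
$$

**Step 3: Cancelling the gradient.** Let $\mathfrak m(\vartheta)=\mathbb E'a_\tau^\circ$ at intensity $\vartheta$. As $\Gamma(a,0)=0$ for $|a|\le R/2$, we have $\mathfrak m(0)=-hg<0$. At every intensity, $\|m_s\|_2\le4R$, and hence $\|a_s^\circ-m_s\|_2\le6h\lambda R$.

Now take $\vartheta=1$. We always have $m_s\le hAp=R/5$, so $\Gamma(m_s,0)\le0$. Let $n=\lfloor\tau/3\rfloor\ge\tau/5$. With probability at least $1/1000$, one of $B_1,\dots,B_n$ equals $1$. In that case (2) gives $m_s\le-6R$, and so $\Gamma(m_s,0)\le-\lambda R$, for $\tau-n\le s<\tau$. These steps have total weight $\sum_{k\le n}\omega_k\ge h/50$. Therefore
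$$
\mathfrak m(1)\ge h\lambda R\Big(\frac1{50000}-3c_1-6c_1\Big)>0 .
$$

Choose $\pi\in(0,1)$ with $\pi\mathfrak m(1)+(1-\pi)\mathfrak m(0)=0$, and set $\vartheta_i=\min\{1,(N\pi-i+1)_+\}$. These intensities are continuous in $(x,e,g)$, and at most one is fractional. Writing bars for client averages, we get
$$
|\mathbb E'\bar a^\circ_\tau|\le CR/N,\qquad \mathbb E'(\bar a_\tau^\circ)^2\le CR^2/N .
$$

**Step 4: Confinement.** In a good round, (11) and $|x|,|z|\le R/2$ give
$$
|\theta^{t+1}|^2=|x|^2+2\bar a_\tau\langle x,e\rangle+\bar a_\tau^2-(2\bar k_\tau-\bar k_\tau^2)|z|^2
\le|x|^2+2\bar a^\circ_\tau\langle x,e\rangle+2(\bar a_\tau^\circ)^2 .
$$
Thus $\mathbb E'|\theta^{t+1}|^2\le|\theta^t|^2+CR^2/N$.

Stop the process at the first round that is not good. By Markov's inequality, the stopped process reaches radius $R/2$ with probability at most $CT/N\le1/4$. The tail bound $\mathbb P(|\Pi_te_1|^2\ge b\delta)\le e^{r(1-b+\log b)/2}$ for $b>1$ [23, Lemma 2.2] shows that some projector fails with probability at most $Te^{-2r}\le1/4$.

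With probability at least $1/2$, all rounds are therefore good. On that event $\mathcal C$ holds and $|\nabla f(\theta^t)|=G$ for every $t<T$. Lemma 5 finishes the proof. ∎

### 4.6 Main Theorem

**Theorem 1 (Worst-case error of FedSLoP).** Let $1\le r<d$, $N\ge2$, $\tau\ge2$ and $\mu\in[0,1)$. Under Assumptions 1 and 2, the following hold with absolute constants.

1. For every $\eta>0$, $\ \mathcal E(\eta)\ge c\min\{L\Delta,\Phi(\eta)\}$.
2. If $hL\le1/4$, then $\mathcal E(\eta)\le C(\Phi(\eta)+\bar h^2\nu^2)$.
3. If $N\le\delta^{-1/8}$, $T\ge1/\delta$ and $hL\le c_0$, then $\mathcal E(\eta)\le C\Phi(\eta)$.
4. If $\tau\ge3$, $r\ge\log(2T)$ and $N\ge C_0T$, then $\mathcal E(\eta)\ge c\min\{L\Delta/\tau^2,\bar h^2\nu^2\}$ for every $\eta>0$.

*Proof.* Parts 1 and 4 are Lemmas 6 and 7. For part 2, insert $\beta_t\le4L\rho$ into (3). For part 3, insert Lemma 3 into (3). When $c_0$ is small, the term $CL^2\mathsf A|\bar w_t|^2/\delta$ is absorbed by the left side. The remaining term is $C\bar h^2\nu^2/N\le C\Phi(\eta)$. ∎

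### 4.7 Rates Under the Best Step-Size

**Corollary 1 (Tuned rates).** Let $\mathcal E^*=\inf_{\eta>0}\mathcal E(\eta)$, and let $\Psi,\Psi^+$ be as in (1). Then
$$
c\min\{L\Delta,\Psi\}\le\mathcal E^*\le C\min\{L\Delta,\Psi^+\}.
$$
Moreover, up to absolute constants:

- $\mathcal E^*\asymp\min\{L\Delta,\Psi\}$ if $N\le\delta^{-1/8}$, or $\sigma_L^2T\ge N^3\tau L\Delta$, or $\sigma_G\ge\nu$.
- $\mathcal E^*\asymp\min\{L\Delta,\Psi^+\}$ if $\tau\ge3$, $r\ge\log(2T)$, $N\ge C_0T$ and $\tau^2\nu^2\le L\Delta$.

*Proof.* For a fixed $c'\in(0,1]$ and any $B\ge0$,
$$
\inf_{0<\bar h\le c'}\Big(\frac\Lambda{\bar h}+\frac{\bar h\nu^2}N+\bar h^2B\Big)\asymp\Lambda+\sqrt{\frac{\Lambda\nu^2}N}+(\Lambda^2B)^{1/3}.
$$
The right side is of order $\Psi$ for $B=\sigma_G^2$, and of order $\Psi^+$ for $B=\sigma_G^2+\nu^2$. Apply Theorem 1.

Letting $\eta\to0$ in (5) and using $|\nabla f|^2\le2L(f-\inf f)$ gives $\mathcal E^*\le2L\Delta$. This supplies the cap and also covers $T<1/\delta$. Finally, the extra term $(\Lambda\nu)^{2/3}$ is at most $\Psi$ when $\Lambda\le\nu^2/N^3$ or $\nu\le\sigma_G$. ∎

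## 5 Examples

**Local steps against minibatching.** Suppose each client evaluates all $\tau$ samples at $\theta^t$, and the server takes one projected step of size $h\le1/L$. The noise is then independent of $\Pi_t$, so
$$
\mathbb E[f(\theta^{t+1})-f(\theta^t)]\le-\frac{h\delta}2\mathbb E|\nabla f(\theta^t)|^2+\frac{Lh^2\delta\sigma_L^2}{2N\tau}.
$$
For small $\epsilon$, this method reaches error $\epsilon$ in $O(L\Delta\sigma_L^2/(\delta N\tau\epsilon^2))$ rounds. By Corollary 1, FedSLoP needs $\Theta(L\Delta\sigma_L^2/(\delta^2N\tau\epsilon^2))$ rounds, with the same samples and communication per round. It needs $\tau$ of order $d/r$ just to match the guarantee for $\tau=1$.

**Scaling with the number of clients.** For an integer $n\ge2$, take
$$
\tau=3,\quad\sigma_G=0,\quad T=9n^9,\quad r=\lceil\log 2T\rceil,\quad d=rn^8,\quad L\Delta=9\nu^2 .
$$
Then $\Lambda=\nu^2/n$, and Theorem 1 and Corollary 1 give the following orders of worst-case error.

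| Clients | Best stepsize | Fixed stepsize $hL=c_0$ |
|---|---|---|
| $N=2$ | $\nu^2n^{-1/2}$ | $\nu^2$ |
| $N=n=(d/r)^{1/8}$ | $\nu^2n^{-1}$ | $\nu^2n^{-1}$ |
| any $N\ge C_0T$ | $\nu^2n^{-2/3}$ | $\nu^2$ |

At the fixed stepsize, the entire gain from averaging is lost. Retuning recovers only part of it. This happens even though all clients have the same objective.

## 6 Conclusion

Under the assumptions of [2], the leading term of the FedSLoP bound can be improved by a factor $\sqrt\tau$ and no further. The optimization and heterogeneity terms can be improved to those in (1). The noise-drift term is absent with few clients and necessary with many, so the worst-case rate is not monotone in $N$.

The results have limits. They concern constant stepsizes and a single Haar subspace of $\mathbb R^d$, as does the theory in [2]. The hard oracles depend on the algorithm's parameters. Their sample losses can have very large curvature, which Assumption 2 permits and a uniform sample-smoothness assumption would restrict. Outside the regimes listed in Corollary 1, we only locate the rate between $\Psi$ and $\Psi^+$. We have not optimized the exponent $1/8$, and the exact number of clients at which the drift returns remains open.
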